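# Closing the Computational-Statistical Gap on Typical Combinatorial Semi-bandits with Logarithmic Covering Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed-confidence best arm identification (BAI) in Gaussian combinatorial semi-bandits with $K$ arms, when the action set is accessed through a linear maximization oracle. Let $\chi$ be the fractional number of actions needed to cover all arms. For fixed $\varepsilon,\eta>0$, we give an algorithm that is $\delta$-PAC on every instance. For all but an $\eta$ fraction of the directions of the mean vector, it stops in expectation after
$$(1+\varepsilon)\,T^\star\big(\ln\delta^{-1}+O(\chi)+\text{a doubly logarithmic term}\big)+O(K)$$
rounds, where $T^\star$ is the characteristic time. Its expected number of oracle calls is $e^{O(\chi)}\mathrm{poly}(K)$ times the squared logarithm of this bound. Conversely, for some action sets and a constant fraction of directions, coming within any fixed factor of $T^\star\ln\delta^{-1}$ takes $e^{\Omega(\chi)}$ calls. A second tuning of the algorithm gives, on every instance, the three guarantees stated for P-FWS by Tzeng, Wang, Proutiere and Lu. It needs only $\mathrm{poly}(K,\ln\ln\delta^{-1},\ln(e+T^\star))$ calls.

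## 1. The computational-statistical gap at finite confidence

### Problem: fixed-confidence BAI through an oracle

**Input.** There are $K$ arms with independent rewards $\mathcal N(\mu_k,1)$ and an action set $\mathcal X\subseteq\{0,1\}^K$. We assume $|\mathcal X|\ge2$ and that each arm belongs to some action. The unknown $\mu$ lies in the set $\Lambda$ of vectors with a unique best action $x^\star$. The learner accesses $\mathcal X$ only through an oracle $i^\star(v)\in\operatorname{argmax}_{x\in\mathcal X}\langle x,v\rangle$.

**Rule.** Each round, the learner selects an action and sees one reward from each of its arms. After $\tau$ rounds it stops and names an action. It is *$\delta$-PAC* if, for all $\mathcal X$ and $\mu\in\Lambda$, it stops almost surely and names $x^\star$ with probability at least $1-\delta$.

**Goal.** Keep both $\mathbb E_\mu[\tau]$ and the number of oracle calls small. Real arithmetic is assumed exact.

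**Question.** An algorithm can be optimal as $\delta\to0$ and yet far from optimal until $\ln\delta^{-1}$ is exponential in $K$. When can the optimal constant be reached at moderate confidence with polynomially many calls?

### Difficulty of the lower-bound problem

Let $\Delta_x=\langle x^\star-x,\mu\rangle$ and $Y_\mu=\{(x-x^\star)/\Delta_x:x\ne x^\star\}$. Let $\Sigma_+$ be the set of points of $\operatorname{conv}\mathcal X$ with positive coordinates. Every $\delta$-PAC learner has $\mathbb E_\mu[\tau]\ge T^\star(\mu)\,\mathrm{kl}(\delta,1-\delta)$ [GK16], where
$$T^\star(\mu)=\inf_{\omega\in\Sigma_+}\frac1{F_\mu(\omega)},\qquad \frac1{F_\mu(\omega)}=2\max_{y\in Y_\mu}\sum_k\frac{y_k^2}{\omega_k}.\tag{1}$$
We use the second formula for every positive vector $\omega$. Finding the most confusing parameter (MCP) therefore means maximizing a Euclidean norm over $Y_\mu$, while the oracle only maximizes linear functions.

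### Limits of earlier algorithms

- Track-and-Stop [GK16], FWS [WTP21] and CombGame [JMKK21] are asymptotically optimal. They enumerate competing actions, of which there may be exponentially many.
- For single-arm pulls, [CGL+17] is efficient given an additional exact-weight oracle, and loses constant and logarithmic factors. It also shows that an additive term of order $T^\star\ln|\mathcal X|$ is needed in the worst case of that model.
- [KJKJ20] introduced a complexity based on Gaussian width. Their oracle-efficient algorithm pays this complexity in front of $\ln\delta^{-1}$.
- P-FWS [TWPL23] is the closest work. It is stated to be asymptotically optimal, with polynomial sample complexity at moderate confidence and polynomially many calls. Its analysis rests on a polynomial-time MCP routine for all instances. That routine cannot have its stated guarantee (Section 4), and we do not use it.

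### Random-Projection Sampling (RPS)

For $N\in\mathbb R_{\ge0}^K$, define
$$\operatorname{cost}(N)=\min\Big\{\sum_xn_x:\ n\ge0,\ \sum_xn_xx\ge N\Big\},\qquad \chi=\operatorname{cost}(\mathbf 1)\in[1,K].$$
We call $\chi$ the *covering number*. It equals $1$ for families closed under unions. It is at most $2$ for affine subspaces of $\mathbb F_2^K$, at most $3$ for spanning trees of simple planar graphs, and at most $d+1$ for matchings in simple graphs of maximum degree $d$.

- **Typical instances (Theorem 2).** For most directions of $\mu$, RPS is within a factor $1+\varepsilon$ of the optimal constant. Apart from a doubly logarithmic term, its remainder is $O(\chi T^\star+K)$, so no function of $K$ or $|\mathcal X|$ other than $\chi$ multiplies $T^\star$. The number of calls is polynomial when $\chi=O(\ln K)$.
- **All instances (Corollary 1).** With another tuning, RPS has the three guarantees stated for P-FWS. Its number of calls is only polylogarithmic in $\ln\delta^{-1}$ and in the inverse gap.
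- **Sharpness (Theorem 3).** In the oracle model, the exponential dependence on $\chi$ is necessary, and so is an exceptional set of directions.

Throughout, $C$ and $O(\cdot)$ denote universal constants unless stated otherwise, and $g\sim\mathcal N(0,I_K)$.

## 2. Plan: a certified solver for the lower-bound problem

### A structural property of typical parameters

Following [KJKJ20], but with a second moment, define
$$\Gamma_\mu(\omega)=\mathbb E\max_{y\in Y_\mu}\Big(\sum_k\frac{g_ky_k}{\sqrt{\omega_k}}\Big)^2,\qquad \Gamma_1(\mu)=\Gamma_\mu(\mathbf 1),\qquad \Gamma^\star(\mu)=\inf_{\omega\in\Sigma_+}\Gamma_\mu(\omega).$$

**Lemma 1.** If $x^\star$ has $n$ neighbours in $\operatorname{conv}\mathcal X$, then $\Gamma_1\le\Gamma^\star\le\min\{\chi\Gamma_1,\ 2T^\star\ln(2n)\}$.

*Proof.* The function $\Gamma_\mu$ is homogeneous of degree $-1$. It is nonincreasing in each coordinate, because adding independent centred noise increases the mean of a convex function. All $\omega\in\Sigma_+$ satisfy $\omega\le\mathbf 1$, and one satisfies $\omega\ge\mathbf 1/\chi$. This gives $\Gamma_1\le\Gamma^\star\le\chi\Gamma_1$.

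Each $x-x^\star$ is a nonnegative combination of the edge directions at $x^\star$. Hence each $y\in Y_\mu$ is a convex combination of the $n$ elements of $Y_\mu$ given by neighbours. For $n$ centred Gaussians with variances at most $\sigma^2$, the expected largest square is at most $4\sigma^2\ln(2n)$, by Jensen's inequality and $\mathbb Ee^{g_1^2/4}=\sqrt2$. Take $\sigma^2=1/(2F_\mu(\omega))$. ∎

The union bound allows $\Gamma_1/T^\star$ to be of order $K$. Our main observation is that this ratio is typically bounded by a universal constant, whatever the action set.

**Proposition 1.** For every $\mathcal X$, if $\mu\sim\mathcal N(0,I_K)$ then
$$\mathbb E\exp\Big(\frac{\Gamma_1(\mu)}{16\,T^\star(\mu)}\Big)\le\sqrt2 .$$
Consequently, for $\eta\in(0,1)$, the cone
$$\mathcal G_\eta=\{\mu\in\Lambda:\ \Gamma_1(\mu)\le16\ln(2/\eta)\,T^\star(\mu)\}$$
contains at least a $1-\eta$ fraction of every sphere centred at the origin.

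*Proof.* We combine the Gaussian rotation of Maurey and Pisier [Pis86] with a maximal inequality.

Let $d(\mu)$ be the Euclidean distance from $\mu$ to $\mathbb R^K\setminus\Lambda$. This function is $1$-Lipschitz, and on $\Lambda$ it equals $\min_{x\ne x^\star}\Delta_x/\|x-x^\star\|$. By (1), $T^\star\ge1/F_\mu(\mathbf 1)=2/d(\mu)^2$. Put $p(\mu,g)=\max\{0,\max_{y\in Y_\mu}\langle g,y\rangle\}$. The symmetry of $g$ gives $\Gamma_1\le2\,\mathbb E_g\,p^2$. Therefore
$$\Gamma_1(\mu)/T^\star(\mu)\le\mathbb E_g\big[(d(\mu)\,p(\mu,g))^2\big].\tag{2}$$

Take $\mu$ and $g$ independent. The rotations
$$(\mu_\theta,g_\theta)=(\mu\cos\theta+g\sin\theta,\ -\mu\sin\theta+g\cos\theta)$$
form a measure-preserving flow. Setting $\nabla d=0$ where the gradient does not exist, define
$$\xi_\theta=|\langle\nabla d(\mu_\theta),g_\theta\rangle|,\qquad \xi^*=\sup_{\theta>0}\frac1\theta\int_0^\theta\xi_u\,du .$$
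By Rademacher's and Fubini's theorems, almost surely the Lipschitz map $\theta\mapsto d(\mu_\theta)$ has a derivative of modulus $\xi_\theta$ for almost every $\theta$.

Suppose $p>0$ and let $\theta=\arctan(1/p)\le1/p$. Then $\mu_\theta$ is a positive multiple of $\mu+g/p$. At that vector $x^\star$ is optimal and tied with another action, so $d(\mu_\theta)=0$. Hence
$$d(\mu)\le\int_0^\theta\xi_u\,du\le\xi^*/p .$$
Thus $d(\mu)p(\mu,g)\le\xi^*$ almost surely.

For a measure-preserving flow, the dominated ergodic theorem [Kre85] gives $\|\xi^*\|_{L^r}\le\frac r{r-1}\|\xi_0\|_{L^r}$ for $r>1$. Given $\mu$, the variable $\xi_0$ is the modulus of a centred Gaussian of variance at most $1$. By (2) and Jensen's inequality, for every integer $q\ge1$,
$$\mathbb E(\Gamma_1/T^\star)^q\le\mathbb E(\xi^*)^{2q}\le4^q\,\mathbb Eg_1^{2q}.$$
Summing the exponential series gives the bound $\mathbb Ee^{g_1^2/4}=\sqrt2$. The last claim follows from Markov's inequality and the scale invariance of $\Gamma_1/T^\star$. ∎

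### The Plan algorithm

Fix $\varepsilon\in(0,1/10]$ and an integer $m\ge1$. We work with $s=\omega^{-1/2}$, with powers and the product $\circ$ taken coordinatewise. Put
$$R(s)=\max_{y\in Y_\mu}\|s\circ y\|,\qquad w(s)^2=\Gamma_\mu(s^{-2}).$$
Then $1/F_\mu(\omega)=2R(s)^2$ and $R\le w$.

Plan splits a randomly rotated space into blocks of dimension $m$ and searches a net in each block. Blocks and nets are a classical way to approximate radii [BGK+01]. The effect of the rotation is the Dvoretzky–Milman phenomenon [Ver18].

> **Algorithm 1:** $\mathrm{Plan}_{\varepsilon,m}(\mu)$
>
> 1. Let $J=K+\lceil\varepsilon^{-2}\rceil$. Draw a uniform orthogonal matrix of order $Jm$. Split its first $K$ columns into row blocks $U_1,\dots,U_J\in\mathbb R^{m\times K}$.
> 2. Take a symmetric $\varepsilon$-net $\mathcal U$ of the unit sphere of $\mathbb R^m$, of size $\varepsilon^{-O(m)}$ (normalized grid points suffice). Define
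> $$\widehat R(s)=\frac1{1-\varepsilon}\Big(\sum_{j=1}^J\max_{u\in\mathcal U,\,y\in Y_\mu}\langle u,U_j(s\circ y)\rangle^2\Big)^{1/2}.$$
> 3. Find $\hat s$ minimizing $\widehat R$ within a factor $1+\varepsilon$ over
> $$\mathcal S=\{s\in[1,\sqrt{K/\varepsilon}]^K:\operatorname{cost}(s^{-2})\le1\}.$$
> 4. Return $\widehat T=2\widehat R(\hat s)^2$ and a mixture $\omega\ge\hat s^{-2}$ of at most $K$ actions.

**Lemma 2.** For every draw and every positive $s$, we have $R(s)\le\widehat R(s)\le2\sqrt J\,R(s)$. For each fixed positive $s$,
$$\mathbb E\,\widehat R(s)^2\le(1-\varepsilon)^{-4}\big(R(s)+2w(s)/\sqrt m\big)^2 .$$

*Proof.* The first claim follows from $\sum_jU_j^\top U_j=I_K$ and $(1-\varepsilon)\|v\|\le\max_{u\in\mathcal U}\langle u,v\rangle\le\|v\|$.

For the second, pad the vectors $s\circ y$ with zeros to obtain a set $Z\subset\mathbb R^{Jm}$. Let $G$ be a standard Gaussian $m\times Jm$ matrix. For unit vectors $u,u'$ and $z,z'\in Z$,
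$$\|u\otimes z-u'\otimes z'\|^2=\|z-z'\|^2+\langle z,z'\rangle\|u-u'\|^2\le\|z-z'\|^2+R^2\|u-u'\|^2 .$$
The Sudakov–Fernique inequality thus gives the Chevet–Gordon bound $\mathbb E\max_Z\|Gz\|\le\sqrt mR+w$. By the Gaussian Poincaré inequality, this maximum has variance at most $R^2\le w^2$. Hence
$$\mathbb E\max_Z\|Gz\|^2\le(\sqrt mR+2w)^2 .$$

Write $G=SV$ with $S=(GG^\top)^{1/2}$. The matrix $V$ is independent of $S$ and is distributed as $m$ rows of a uniform orthogonal matrix. Rotation invariance gives $\mathbb ES=aI_m$. Gordon's bound on the least singular value [Ver18] gives
$$a\ge\mathbb E\,s_{\min}(G)\ge\sqrt{Jm}-\sqrt m\ge(1-\varepsilon)\sqrt{Jm}.$$
By Jensen's inequality conditionally on $V$, we have $a^2\,\mathbb E\max_Z\|Vz\|^2\le\mathbb E\max_Z\|Gz\|^2$. Summing over the $J$ blocks proves the claim. ∎

**Theorem 1 (Plan).** For $\mu\in\Lambda$, Plan makes at most $\mathrm{poly}(K)\,\varepsilon^{-O(m)}$ oracle calls. Its output satisfies:

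- $T^\star(\mu)\le1/F_\mu(\omega)\le\widehat T$ for every draw;
- $\widehat T\le(1+C\varepsilon)T^\star(\mu)+C\,\Gamma^\star(\mu)/(\varepsilon^2m)$ with probability at least $1/2$.

*Proof.* **Validity.** The first item follows from Lemma 2 and the monotonicity of $F_\mu$.

**Accuracy.** Let $\omega^T,\omega^\Gamma\in\Sigma_+$, and let $\omega^0\in\Sigma_+$ satisfy $\omega^0\ge\mathbf 1/\chi$. The point
$$s^\circ=\big((1-2\varepsilon)\omega^T+\varepsilon\omega^\Gamma+\varepsilon\omega^0\big)^{-1/2}$$
lies in $\mathcal S$ and does not depend on the draw. It satisfies
$$2R(s^\circ)^2\le\frac1{(1-2\varepsilon)F_\mu(\omega^T)},\qquad w(s^\circ)^2\le\frac{\Gamma_\mu(\omega^\Gamma)}\varepsilon .$$
We have $\widehat T\le2(1+\varepsilon)^2\widehat R(s^\circ)^2$. Apply Lemma 2 and the inequality $(a+b)^2\le(1+\varepsilon)a^2+(1+1/\varepsilon)b^2$, then take infima over $\omega^T$ and $\omega^\Gamma$. This gives
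$$\mathbb E[\widehat T-T^\star]=O\big(\varepsilon T^\star+\Gamma^\star/(\varepsilon^2m)\big).$$
Since $\widehat T-T^\star\ge0$, Markov's inequality proves the second item.

**Oracle calls.** We use three standard facts.

1. The linear program defining $\operatorname{cost}(N)$ can be solved with $\mathrm{poly}(K)$ calls. One obtains a dual optimum and a primal optimum supported on at most $K$ actions [GLS88, §§6.5–6.6].
2. Newton's method maximizes a ratio of linear functions, with positive denominator, over a subset of $\{0,1\}^K$ in $\mathrm{poly}(K)$ steps [Rad92]. Started at $r=0$, it computes $\max\{0,\max_{y\in Y_\mu}\langle v,y\rangle\}$, with a maximizer when this value is positive. Each step is one call $i^\star(v+r\mu)$.
3. Suppose a convex body has a separation oracle and inner and outer radii $r_1,r_2$. Suppose a convex function on it is bounded in modulus by $b$, and its values and subgradients are available. The ellipsoid method then finds a feasible $\alpha$-minimizer in $O(K^2\ln(2br_2/(\alpha r_1)))$ steps [Bub15, Theorem 2.4].

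The set $\mathcal S$ is convex, because $\operatorname{cost}$ is convex and nondecreasing. It contains the cube $[\sqrt K,\sqrt{K/\varepsilon}]^K$. If $\operatorname{cost}(s^{-2})>1$, a dual optimum $a$ gives a violated convex constraint $\sum_ka_ks_k^{-2}\le1$, whose linearization separates $s$ from $\mathcal S$.

The function $\widehat R$ is a seminorm in $s$. Its value and a subgradient take $J|\mathcal U|$ applications of fact 2. By Lemma 2, its maximum on $\mathcal S$ is at most $2\sqrt{JK/\varepsilon}$ times its minimum. So $O(K^2\ln(K/\varepsilon))$ ellipsoid steps suffice for line 3. For line 4, normalize the primal optimum from fact 1. ∎

The random rotation affects only how tight $\widehat T$ is. The certificate is always valid, so none of the error budget $\delta$ is spent on it.

## 3. RPS: near-optimal at moderate confidence on typical instances

### High-level design of RPS

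RPS follows the explore-then-verify pattern of [Kar16, CGL+17]. Each phase estimates $\mu$, plans for that estimate, and tests one candidate on fresh samples. Set
$$\ell=\lceil\ln\delta^{-1}\rceil,\qquad t_j=2^jK/\varepsilon,\qquad \beta_j=\ell+\ln(j(j+1)).$$
Compute once a mixture $\omega^0\ge\mathbf 1/\chi$ of at most $K$ actions. To *play a mixture $\sum_xp_xx$ for time $h$* means to pull each $x$ exactly $\lceil hp_x\rceil$ times.

> **Algorithm 2:** $\mathrm{RPS}(\delta,\varepsilon,m)$. For $j=1,2,\dots$:
>
> 1. **Explore.** Play $\omega^0$ for time $\varepsilon t_j$. Let $\hat\mu$ be the empirical mean of these samples, and let $\hat x=i^\star(\hat\mu)$.
> 2. **Plan.** Run $\mathrm{Plan}_{\varepsilon,m}(\hat\mu)$ independently $2j$ times, and keep the pair $(\widehat T,\omega)$ with least $\widehat T$. Put $h=\widehat T\beta_j/(1-2\varepsilon)^2$.
> 3. **Test, only if $h\le t_j$.** Play $\omega$ for time $h$ and $\omega^0$ for time $\varepsilon t_j$. Let $\tilde\mu$ be the empirical mean of these new samples. If $\hat x$ maximizes $\langle x,\tilde\mu-(1-2\varepsilon)\hat\mu\rangle$ over $\mathcal X$, stop and return $\hat x$.

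The estimate $\hat\mu$ has a density, so it lies in $\Lambda$ almost surely. The stopping condition takes one oracle call.

**Theorem 2 (RPS).** Let $\delta\in(0,1)$, $\varepsilon\in(0,1/10]$ and $m\ge1$. RPS is $\delta$-PAC. For every $\mathcal X$ and $\mu\in\Lambda$, with $T_{\varepsilon,m}=(1+C\varepsilon)T^\star+C\,\Gamma^\star/(\varepsilon^2m)$, the following hold.

(i) The sample complexity satisfies
$$\mathbb E_\mu[\tau]\le H:=T_{\varepsilon,m}\big(\ln\delta^{-1}+2\ln\ln(e+T_{\varepsilon,m}\ell)+C\big)+C\Big(\frac{\chi\Gamma_1}{\varepsilon^3}+\frac K\varepsilon\Big).$$

(ii) The expected number of oracle calls is at most $\mathrm{poly}(K)\,\varepsilon^{-O(m)}\ln^2H$.

(iii) Let $\eta\in(0,1)$ and $m=\lceil\chi\varepsilon^{-3}\ln(2/\eta)\rceil$. For every $\mu\in\mathcal G_\eta$, and hence for all but an $\eta$ fraction of directions,
$$\mathbb E_\mu[\tau]\le H\le(1+O(\varepsilon))\,T^\star\Big(\ln\delta^{-1}+2\ln\ln(e+T^\star\ell)+O\Big(\frac{\chi\ln(2/\eta)}{\varepsilon^3}\Big)\Big)+O\Big(\frac K\varepsilon\Big).$$

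For fixed $\varepsilon$ and $\eta$, part (iii) costs $e^{O(\chi)}\mathrm{poly}(K)\ln^2H$ calls. If $\chi=o(\ln K)$, both $\varepsilon$ and $\eta$ may tend to $0$ slowly as $K$ grows, while the number of calls stays at $\mathrm{poly}(K)\ln^2H$.

### Proof of Theorem 2

Phases use fresh samples and fresh randomness. We may therefore define every phase, whether or not it is reached.

**(Step 1) Error probability.** Condition on lines 1 and 2 of phase $j$. Suppose that $\hat x\ne x^\star$ and that the test is run. Let $\hat\Delta=\langle\hat x-x^\star,\hat\mu\rangle>0$. Stopping requires
$$\langle\hat x-x^\star,\tilde\mu\rangle\ge(1-2\varepsilon)\hat\Delta .$$
The left side is Gaussian with negative mean. By (1) and Theorem 1, its variance is at most $\hat\Delta^2\widehat T/(2h)$. So this event has probability at most $\exp(-(1-2\varepsilon)^2h/\widehat T)=e^{-\beta_j}$. Finally, $\sum_je^{-\beta_j}\le\delta$.

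**(Step 2) Good phases.** Write $\|v\|_\mu=\max_{y\in Y_\mu}|\langle v,y\rangle|$. If $\|\hat\mu-\mu\|_\mu\le\varepsilon$, then $\hat x=x^\star$ and each estimated gap lies in $[(1-\varepsilon)\Delta_x,(1+\varepsilon)\Delta_x]$. In that case $T^\star(\hat\mu)$ and $\Gamma^\star(\hat\mu)$ are at most $(1-\varepsilon)^{-2}$ times their values at $\mu$. By Theorem 1, we then have $h\le\bar T\beta_j$ with conditional probability at least $1-4^{-j}$, where
$$\bar T=(1+C_0\varepsilon)T^\star+C_0\Gamma^\star/(\varepsilon^2m)$$
for a universal constant $C_0$.

Call phase $j$ *good* if all of the following hold, and *bad* otherwise:

- $\|\hat\mu-\mu\|_\mu\le\varepsilon$;
- $h\le\bar T\beta_j$;
- if the test is run, then $\|\tilde\mu-\mu\|_\mu\le\varepsilon$.

Each estimate uses at least $n=\varepsilon t_j/\chi$ samples of every arm. Given the counts, its error in $\|\cdot\|_\mu$ is a function of a standard Gaussian vector. Both the mean and the Lipschitz constant of this function are at most $\sqrt{\Gamma_1/n}$. Put $u=\varepsilon\sqrt{n/\Gamma_1}$. By Gaussian concentration, the error exceeds $\varepsilon$ with probability at most $e^{-(u-1)_+^2/2}\le2e^{-u^2/8}$. Hence
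$$\mathbb P(j\text{ is bad})\le p_j:=4e^{-t_j/t_\circ}+4^{-j},\qquad t_\circ=8\chi\Gamma_1/\varepsilon^3 .\tag{3}$$

A good phase that runs the test stops. Indeed, for every $x$,
$$\langle x^\star-x,\tilde\mu-(1-2\varepsilon)\hat\mu\rangle\ge\big(1-\varepsilon-(1-2\varepsilon)(1+\varepsilon)\big)\Delta_x\ge0 .$$

**(Step 3) Number of rounds.** Let $j_\star$ be the first $j$ with $\bar T\beta_j\le t_j$. The ratio $t_j/\beta_j$ increases with $j$, so every good phase $j\ge j_\star$ stops. Moreover,
$$t_{j_\star}\le\max\{2K/\varepsilon,\ 2\bar T\beta_{j_\star}\},\qquad j_\star=O(\ln(e+\bar T\ell)).$$

Since $2K\le\varepsilon t_j$, phase $j$ uses at most $4\varepsilon t_j$ rounds, plus $h\le t_j$ if it runs the test. At most one good phase runs the test. A phase $j>j_\star$ is reached only if phase $j-1$ is bad, and it uses at most $2t_j=4t_{j-1}$ rounds. Therefore
$$\tau\le(1+16\varepsilon)\bar T\beta_{j_\star}+16K+5\sum_jt_j\mathbf 1\{j\text{ is bad}\}.\tag{4}$$

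Comparison with an integral gives $\sum_jt_je^{-t_j/t_\circ}\le2t_\circ$, so $\sum_jt_jp_j\le8t_\circ+K/\varepsilon$. Also $\beta_{j_\star}\le\ln\delta^{-1}+2\ln\ln(e+\bar T\ell)+O(1)$. Taking expectations in (4) proves (i). In particular $\tau<\infty$ almost surely, which together with Step 1 shows that RPS is $\delta$-PAC.

**(Step 4) Number of calls.** Phase $j$ makes at most $j\cdot\mathrm{poly}(K)\varepsilon^{-O(m)}$ calls. Part (ii) follows from
$$\sum_jj\,\mathbb P(j\text{ is reached})\le j_\star^2+\sum_j(j+1)\min\{1,p_j\}=O(\ln^2H).$$

**(Step 5) Typical parameters.** On $\mathcal G_\eta$, Lemma 1 gives $\Gamma^\star\le\chi\Gamma_1\le16\chi\ln(2/\eta)T^\star$. The choice of $m$ then gives $\Gamma^\star/(\varepsilon^2m)\le16\varepsilon T^\star$. Substituting into (i) and applying Proposition 1 proves (iii). ∎

### The guarantees of P-FWS on every instance

**Corollary 1.** Let $k$ be the largest integer with $(10k)^{k^3}\le10+\ln\ell$. Run RPS with $\varepsilon=1/(10k)$ and $m=k^3$. It is $\delta$-PAC, and for every $\mathcal X$ and $\mu\in\Lambda$:

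(i) $\limsup_{\delta\to0}\mathbb E_\mu[\tau]/\ln\delta^{-1}\le T^\star$. Also $\limsup_{\delta\to0}\tau/\ln\delta^{-1}\le T^\star$ almost surely, with one run for each value of $\ell$, coupled arbitrarily.

(ii) For all $\delta$, $\mathbb E_\mu[\tau]=O\big(K^2(1+T^\star)(\ell+\ln\ln(e+T^\star))\big)$.

(iii) The expected number of calls is polynomial in $K$, $\ln(e\ell)$ and $\ln(e+T^\star)$.

Here $T^\star\le2K^2/\min_{x\ne x^\star}\Delta_x^2$, and none of the bounds depends on $\|\mu\|_\infty$.

*Proof.* We have $\varepsilon^{-m}\le10+\ln\ell$ and $\varepsilon^2m=k/100$. Lemma 1 gives $\Gamma_1\le\Gamma^\star=O(KT^\star)$. So Theorem 2 yields (ii) and (iii). The bound on $T^\star$ follows by taking $\omega=\omega^0$ in (1).

As $\ell\to\infty$ we have $k\to\infty$, so $T_{\varepsilon,m}\to T^\star$, while $\varepsilon^{-3}=o(\ell)$. This proves the first claim in (i).

For the second, fix the instance and consider (4). Phases with $t_j\le\ell^{3/4}$ contribute at most $10\ell^{3/4}$ to the last term. By (3), $p_j\le(8t_\circ^2+K^2/\varepsilon^2)/t_j^2$. So the probability that any later phase is bad is at most $\ell^{-3/2+o(1)}$. This is summable in $\ell$, and the Borel–Cantelli lemma applies. ∎

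The convergence in Corollary 1(i) is not uniform over instances. The next section shows that this is unavoidable.

## 4. The covering number determines the typical oracle cost

**Theorem 3.** For every $A\ge1$ there are constants $c,\eta_0,C_A>0$ such that, for all large $n$, there exist an action set $\mathcal X$ and a cone $\mathcal B\subseteq\Lambda$ of each of the following kinds:

(a) $K$ is any given integer with $K\ge C_An^2$, we have $n\le\chi\le C_An$, and $\mathcal B$ has standard Gaussian measure at least $\eta_0$;

(b) $K=n+1$, $\chi=2$, and $\mathcal B\ne\emptyset$.

In both cases, let $\mu\in\mathcal B$ and $\delta\le1/16$. Any $\delta$-PAC oracle learner that makes at most $e^{cn}$ calls in expectation on $(\mathcal X,\mu)$ satisfies
$$\mathbb E_\mu[\tau]\ge A\,T^\star(\mu)\ln\delta^{-1}.$$

By (a), for small fixed $\eta$, the condition $\chi=O(\ln K)$ for polynomially many calls cannot be relaxed to any bound growing faster than $\ln K$. By (b), an exceptional set is needed even when $\chi=2$.

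### Proof of Theorem 3

We identify actions with sets and write $\mu(S)=\sum_{k\in S}\mu_k$. Let $\theta=1/(1600A)$. Define $q>0$ by $\mathbb P(g_1>q)=\theta^2$, and let $\varphi=\mathbb E[g_1\mathbf 1\{g_1>q\}]$. Fix $\rho>0$ such that
$$\rho\le\theta^2,\qquad(1+3q)\rho\le\theta\varphi,\qquad2\rho+\sqrt{2\rho}\le\theta\varphi .$$
Constants in this section may depend on $A$.

**(Step 1) The instance.** Take a block $B$ of $b$ arms and $M$ groups of $n$ arms, all disjoint. The actions are $B$ and all subsets $S$ of a single group that are either

- *small*, meaning $|S|\le(\theta^2+2\rho)n$, or
- *large*, meaning $|S|\ge(1-\rho)n$.

Thus $\chi=M+1$. For (a), take $b=n^2$ and $M=\lceil n/\theta^2\rceil$. Any remaining arms are added to every action and play no further role. For (b), take $b=M=1$. In both cases $b\le\theta^2Mn$ for large $n$.

Call $\mu$ *regular* if $(1+2\theta)\varphi n\le\mu(B)\le(1+3\theta)\varphi n$ and every group $I$, with $P=\{k\in I:\mu_k>q\}$, satisfies
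$$\big||P|-\theta^2n\big|\le\rho n,\qquad|\mu(P)-\varphi n|\le\rho n,\qquad|\mu(I)|\le\rho n,\qquad\sum_{k\in I}\mu_k^2\le2n .$$
Under the standard Gaussian law, Chernoff bounds show that all group conditions hold with probability $1-Me^{-\Omega(n)}$. In case (a), $\mu(B)/n$ is standard Gaussian, so the block condition has a fixed positive probability. In case (b), we choose $\mu(B)$ to satisfy it.

Let $\mathcal B$ consist of the positive multiples of regular vectors. The estimates below scale homogeneously, so it suffices to treat a regular $\mu$.

**(Step 2) Its characteristic time.** For a small set $S$,
$$\mu(S)\le\mu(P)+q(|S|-|P|)\le(1+\theta)\varphi n .$$
Hence $\Delta_S\ge\theta\varphi n$, while $|S|\le3\theta^2n$. For a large set, Cauchy–Schwarz gives $\mu(S)\le(\rho+\sqrt{2\rho})n$, so $\Delta_S\ge\varphi n$. Thus $B$ is the unique best action, and every other action satisfies
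$$\frac{|S|}{\Delta_S^2}\le\frac3{\varphi^2n},\qquad\frac b{\Delta_S^2}\le\frac M{\varphi^2n}.\tag{5}$$
Give weight $4M/(\varphi^2n)$ to $B$ and weight $12/(\varphi^2n)$ to each full group. By (1) and (5), the resulting vector $N$ has $1/F_\mu(N)\le1$. Normalizing it gives
$$T^\star\le16M/(\varphi^2n).\tag{6}$$

**(Step 3) A hidden action.** Fix a group $I$. Form a set $z$ by taking $P$ and adding each arm of $I\setminus P$ independently with probability $\theta$. The mean of $|z|$ is at least $\theta n$, and the mean of $\mu(z)$ is within $\rho n$ of $(1-\theta)\varphi n$. Both variances are at most $2n$. So, with probability $1-O(1/n)$,
$$|z|\ge\theta n/2,\qquad 2\theta\varphi n\le\Delta_z:=\mu(B)-\mu(z)\le5\theta\varphi n.\tag{7}$$

Say that a query $v$ *exposes* $z$ if $\langle v,z\rangle>\max_{x\in\mathcal X}\langle v,x\rangle$. We claim that for every fixed $v$,
$$\mathbb P(v\text{ exposes }z)\le e^{-2cn},\qquad c=\theta^2\rho^2/4.\tag{8}$$

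Number the arms of $I\setminus P$ so that $|v_1|\ge|v_2|\ge\cdots$, and let $r=\lfloor\rho n\rfloor$. Let $x^v$ consist of $P$ and the arms of $I\setminus P$ with $v_i>0$. Let $e_i$ indicate that $z$ and $x^v$ disagree on arm $i$. The $e_i$ are independent, with means $\pi_i\in\{\theta,1-\theta\}$.

Let $x^0$ and $x^1$ contain $P$ and agree with $x^v$ on the first $r$ numbered arms. Let $x^0$ contain none of the later arms, and $x^1$ all of them. Then $x^0$ is small, $x^1$ is large, and
$$(1-\theta)\langle v,x^0\rangle+\theta\langle v,x^1\rangle-\langle v,z\rangle=\sum_i|v_i|\big(e_i-\pi_i\mathbf 1\{i>r\}\big).\tag{9}$$

By Hoeffding's maximal inequality, $\sum_{i\le j}(e_i-\pi_i)\ge-\theta r$ for all $j$, except with probability $e^{-2\theta^2r^2/n}\le e^{-2cn}$. When these inequalities hold, all partial sums of $e_i-\pi_i\mathbf 1\{i>r\}$ are nonnegative, because $\pi_i\ge\theta$. Summation by parts then shows that (9) is nonnegative. This proves (8).

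**(Step 4) Change of measure.** Assume $\mathbb E_\mu[\tau]<\infty$, since otherwise there is nothing to prove. The run on $(\mathcal X,\mu)$ is independent of $z$. By (8), it exposes $z$ with probability at most $e^{-cn}$. For large $n$ we can therefore fix a set $z$ that satisfies (7) and is exposed with probability at most $1/4$.

Let $E$ be the event that the learner returns $B$ without exposing $z$. Then $\mathbb P_{\mathcal X,\mu}(E)\ge1/2$.

Equip $\mathcal X\cup\{z\}$ with the oracle that returns $z$ when it is exposed, and otherwise answers as for $\mathcal X$. Runs on the two action sets agree until $z$ is exposed. Let $\lambda$ be any parameter for which $\mathcal X\cup\{z\}$ has a unique best action different from $B$. The $\delta$-PAC property gives $\mathbb P_{\mathcal X,\lambda}(E)\le\delta$.

Let $N_k$ be the number of observations of arm $k$. The change-of-measure inequality [KCG16, Lemma 1] yields
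$$\sum_k\mathbb E_\mu[N_k]\frac{(\mu_k-\lambda_k)^2}2\ge\mathrm{kl}\big(\mathbb P_{\mathcal X,\mu}(E),\mathbb P_{\mathcal X,\lambda}(E)\big)\ge\tfrac12\ln\delta^{-1}-\ln2\ge\tfrac14\ln\delta^{-1}.$$
Such parameters $\lambda$ approach $\mu+(\Delta_z/|z|)z$. Let $\tau_I$ count the rounds whose action meets $I$. Passing to the limit and using (7),
$$25\,\theta\varphi^2n\;\mathbb E_\mu[\tau_I]\ge\tfrac14\ln\delta^{-1}.$$
No action meets two groups. Summing over the groups and applying (6) gives
$$\mathbb E_\mu[\tau]\ge\frac{M\ln\delta^{-1}}{100\,\theta\varphi^2n}\ge\frac{T^\star\ln\delta^{-1}}{1600\,\theta}=A\,T^\star\ln\delta^{-1}.\qquad∎$$

### Consequence for the MCP routine of P-FWS

Take case (b) with a regular $\mu$ and $\omega=\mathbf 1/2$. By (5), $F_\mu(\omega)\ge\varphi^2n/16$ for $\mathcal X$. By (7), its value for $\mathcal X\cup\{z\}$ is $\Omega(n)$ and at most $\varphi^2n/128$. Also $\|\mu\|_\infty=O(n)$.

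The MCP theorem of [TWPL23] would distinguish these two values with $\mathrm{poly}(n)$ calls, which (8) rules out. The step that fails is the regret bound for Follow-the-Perturbed-Leader. That bound requires each loss to be fixed before the current perturbation is drawn, whereas the routine chooses it as a best response to the resulting action. Corollary 1 shows that the three guarantees of P-FWS listed in Section 1 are nevertheless attainable.

## 5. Conclusion and open questions

For every action set and most directions of $\mu$, the squared Gaussian width $\Gamma_1$ is at most a constant multiple of $T^\star$. RPS uses this to approach the optimal constant at moderate confidence with $e^{O(\chi)}\mathrm{poly}(K)$ oracle calls, up to logarithmic factors. The exponent is tight in $\chi$. Several questions remain open:

- Can the number of calls on typical instances be polynomial in $1/\varepsilon$?
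- Which families with large $\chi$ typically have $\Gamma^\star/T^\star=O(\ln K)$? Theorem 2(i)–(ii) gives polynomially many calls for these too. By Lemma 1, they include all polytopes of polynomial vertex degree, for every $\mu$.
- Does an analogous typical-case guarantee hold under full-bandit feedback?
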